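# Label Recovery ≈ Generalization? Self-Distillation Can Correct Every Training Label and Misclassify Almost Every Test Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation trains a network on a mixture of noisy labels and its own predictions. Dong, Hou, Lu and Zhang proved that on tightly clustered data the outputs converge in $\ell_2$ to the true labels. They argued that this improves generalization and removes the need for early stopping. In this paper we determine how far their theorem extends to test points.

For erf and GELU networks it fails to extend in the strongest sense. We construct a distribution on two orthogonal clusters, within their hypotheses, on which self-distillation corrects all $n$ labels of an i.i.d. sample and converges to a network with test *accuracy* $O(\log n/n)$. Stopped early, the same run has no test error. For a suitable corruption, even memorizing the noisy labels gives test *error* $O(\log n/n)$. Accuracy also tends to zero in dimension $n^{a}$ for any $a>0$, and can be as low as chance in dimension four. To exclude such examples, the cluster radius must shrink from polynomially small to $e^{-\Theta(n)}$, and this is tight. Finally, a logarithmic integral of the Hermite coefficients decides exactly when fitting the true labels is safe at a radius independent of $n$. Tanh, sigmoid, softplus and SiLU pass this test. Erf and GELU do not.

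## 1 Introduction

Overparameterized networks can fit arbitrary labels, so training them on noisy data requires some protection. Early stopping is the simplest one. Distillation [3], in which the predictions of a network serve as training targets, offers another.

Both have been analyzed on data that form $K$ clusters of radius $\epsilon$. Li, Soltanolkotabi and Oymak [2] showed that early-stopped gradient descent classifies *every point of every cluster* correctly. Dong, Hou, Lu and Zhang [1] showed that self-distillation, run forever, converges in $\ell_2$ to the true labels *of the training points*, provided $\epsilon$ is polynomially small in the sample size. The limit has margin one on the training set, and [1] infers that it should generalize better. This leaves a question: **does the limit of self-distillation classify new points from the same clusters?**

One would expect so. The clusters are tiny and far apart, each contains many samples, and no wrong label survives. Nevertheless, **the limit can be wrong on almost every new point**. The cause is analytic continuation. For some activations, logarithmically many labels on a short arc determine the limit network along a whole circle, and that circle can pass through the other cluster.

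### 1.1 Contributions

- We give an i.i.d. example in which the test accuracy of self-distillation tends to zero, while early stopping and plain memorization both generalize (Theorem 1). A second example shows that in dimension four the prediction can be independent of the labels of all but two clusters (Theorem 2).
- We show that, for erf and GELU, the theorem of [1] extends to test points precisely at radius $e^{-\Theta(n)}$ (Theorems 1 and 3).
- In fixed dimension, we characterize the activations for which fitting the true labels is safe at a constant radius (Theorem 4). The criterion separates tanh from erf, and SiLU from GELU.

## 2 Label Recovery ≈ Generalization?

### 2.1 The Limit Network and the Neural Tangent Kernel

We use the network of [1, 2], $f(W,x)=v^\top\phi(Wx)$, with unit inputs $x\in\mathbb R^d$ and even width $k$. Half of the entries of $v$ are fixed at $k^{-1/2}$ and half at $-k^{-1/2}$. The initial matrix $W_0$ is standard Gaussian. Throughout, $\phi$ is twice differentiable and not affine, and $|\phi(0)|,|\phi'|,|\phi''|\le\Gamma$ with $\Gamma\ge1$.

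Let $\hat\phi_j$ be the coefficients of $\phi$ in the orthonormal Hermite basis. The neural tangent kernel [4] is $\kappa(x\cdot x')$, where
$$\kappa(u)=\sum_{j\ge1}a_ju^j,\qquad a_j=j\hat\phi_j^2 .$$
Write $\mathcal H$ for its reproducing kernel Hilbert space on the sphere, and $\|F\|$ for the norm there. For inputs $X=(x_1,\dots,x_n)$, let $\lambda(X)$ be the least eigenvalue of $\Sigma(X)=(\kappa(x_i\cdot x_j))_{ij}$. When $\lambda(X)>0$, each $u\in\mathbb R^n$ has a minimum-norm interpolant $F_u\in\mathcal H$, which is linear in $u$.

A wide network moves essentially within the span of the functions $\kappa_{x_i}(x)=\kappa(x_i\cdot x)$, whatever its targets are [4, 5]. If its outputs converge to the true labels $\tilde y$, then its limit is $F_{\tilde y}$, up to a term coming from the initialization. Proposition 1 below makes this precise.

We will use two conditions on the activation.

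- **(A)** $a_j\le Ce^{-cj}$ for all $j$ and some $C,c>0$.
- **(B)** $a_{j_0+2i}\ge c^{\,i+1}$ for all $i\ge0$ and some $j_0\ge1$, $c>0$.

Erf and GELU satisfy both (Lemma 4).

### 2.2 Labels Travel Along Circles

Our examples use the points
$$x(\theta,w)=\tfrac1{\sqrt2}\Big(1,\ \sqrt{1-\|w\|^2}\cos\theta,\ \sqrt{1-\|w\|^2}\sin\theta,\ w\Big),\qquad w\in\mathbb R^{d-3}.$$
We abbreviate $F(x(\theta,w))$ to $F(\theta,w)$. The points $x(0,0)$ and $x(\pi,0)$ are orthogonal, and
$$\|x(\theta,w)-x(\theta',0)\|^2\le\|w\|^2+(\theta-\theta')^2/2. \tag{1}$$

Here is the idea. Place $m$ positive points near $\theta=0$ on the circle $w=\sigma$, and $m$ negative points near $\theta=\pi$ on the circle $w=-\sigma$. We call them *anchors*. The function $w/\sigma$ fits them, so their interpolant has norm $O(1/\sigma)$.

Under (A), a function of this norm that equals $1$ at $m$ points of a circle is within $O(e^{-cm}/\sigma)$ of $1$ on the entire circle. Once $m\gg\log(1/\sigma)$, the interpolant is therefore close to $+1$ at $x(\pi,\sigma)$, which lies in the negative cluster.

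This gives one bad point. To make almost all points bad, we put almost all the mass beside such circles. We spread it over so many directions that memorizing the samples one at a time costs less norm than learning their common label.

## 3 The Price of Noisy Label Refinery

### 3.1 Related Works

Since [1], self-distillation has been studied as a form of regularization in Hilbert space [6]. It has been shown to improve accuracy under label noise for linear models and fixed features [7, 8, 9]. Too many rounds can hurt because the signal is gradually shrunk away [6, 10]. Our failure is different, since the true labels end up fitted exactly. For plain kernel gradient flow in high dimension, [11] determines when early stopping helps.

Kernel interpolation is known to be inconsistent in fixed dimension [12, 13, 14, 15]. These results assume noise in the interpolated values and bound a regression loss. Here the interpolated values are noiseless and constant on two distant balls, and the classification error still tends to one. The recent classification of neural kernels in [16] places tanh, softplus, SiLU and GELU in one infinitely smooth class, which Theorem 4 splits.

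Several ingredients have precedents.

- The Gaussian kernel's space contains no nonzero constant on an open set [17], and extrapolation by analytic kernels underlies Yarotsky's counterexamples in Bayesian optimization [18].
- Sagawa et al. [19] show that minimum-norm models can follow a spurious feature and memorize the minority that contradicts it. In our example the *majority* is memorized.
- The slow decay of the Hermite coefficients of tanh was used in [20] to study training speed.
- Theorem 4 rests on classical results about logarithmic integrals, due to Levinson and Ingham [21, 22], and on finite propagation speed [23].

### 3.2 The Self-distillation Algorithm

**Definition 1** ([1, 2]). An $(\epsilon,\rho)$ dataset has $K$ clusters with unit centers $\mathbf C=(c_1,\dots,c_K)$ and true labels $\tilde y_l\in\{\pm1\}$. Cluster $l$ consists of $n_l\ge c_{low}n/K$ points of $B_l=\{x\in S^{d-1}:\|x-c_l\|\le\epsilon\}$. In each cluster, at most a fraction $\rho<1/2$ of the observed labels $y_i\in\{\pm1\}$ are wrong.

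We also write $\tilde y$ for the vector of true labels, and $\tilde y(x)$ for the true label of a test point. Put
$$s=1-2\rho,\qquad \mu=\frac{c_{low}\lambda(\mathbf C)}{2\Gamma^2K},\qquad \eta=\frac1{2\Gamma^2n},\qquad f_t=f(W_t,\cdot).$$
Let $h(u)$ be $4u/s$ clipped to $[-1,1]$. The algorithm of [1] is
$$\hat y_{t,i}=\alpha_ty_i+(1-\alpha_t)h(f_t(x_i)),\qquad W_{t+1}=W_t-\eta\sum_i\big(f_t(x_i)-\hat y_{t,i}\big)\nabla_Wf(W_t,x_i).$$
Plain gradient descent is the case $\alpha_t\equiv1$.

**Definition 2.** Fix $\delta\in(0,1)$ and let
$$T_1=\Big\lceil\frac{40}\mu\log\frac{\Gamma\sqrt{32n\log(8/\delta)}}s\Big\rceil,\qquad T_2=\inf\Big\{t:\alpha_t<\frac1{24\sqrt n}\Big\}.$$
A schedule $\alpha_t\in[0,1]$ is *admissible* if it is nonincreasing, tends to zero, and satisfies $1-\alpha_{T_1}\le\mu s/64$ and $2\sqrt n(\alpha_t-\alpha_{t+1})\le\mu s/256$ for all $t$.

Every schedule allowed in [1, Theorem 1] is admissible. One always has $T_2\ge\sqrt n$, and $T_2=O(\sqrt n)$ is possible. Up to the constant, the radius condition of [1] is
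$$\epsilon\le\frac{c_0}{\sqrt{nd}\,T_2}. \tag{R}$$

Like [1], we only bound the width from below. We say that a statement holds *for wide networks* if, for all even $k$ above a threshold, it holds with probability at least $1-\delta$ over $W_0$. The threshold may depend on $X$, $\epsilon$ and $T_2$. The event must be the same for all true labels, all corruptions of level at most $\rho$, and all admissible schedules with that $T_2$.

**Proposition 1.** There is $c_0\in(0,1]$, depending only on $\Gamma,K,\mu,\rho,\delta$, with the following property. If $\lambda(\mathbf C),\lambda(X)>0$ and (R) holds, then for wide networks:

(a) $\tilde y_lf_t\ge s/2$ on $B_l$ for all $l$ and all $T_1\le t\le T_2$. Plain gradient descent satisfies this at $t=T_1$.

(b) Self-distillation converges to a network $f_\infty$ with $f_\infty(X)=\tilde y$, and $|f_\infty-F_{\tilde y}|\le C\epsilon\sqrt d\le1/4$ on every $B_l$.

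(c) Plain gradient descent converges to a network $f_\infty^{GD}$ with $f_\infty^{GD}(X)=y$, and $|f^{GD}_\infty-F_y|\le1/4$ on every $B_l$.

Label recovery is the result of [1], and our proof follows its two stages. We give the argument in full because we need the network away from the training set.

### 3.3 Theoretical Limits of Self-Distillation

We can now state the main result.

**Theorem 1.** Assume (A). Fix an integer $q\ge1$, $\rho\in(0,1/2)$ and $\delta\in(0,1)$. There are $c,C>0$ such that the following holds for all large $n$. Let
$$d=4+q\lceil n^{2/(2q-1)}\rceil,$$
let $\epsilon\ge e^{-c\sqrt d}$ satisfy (R) with $K=2$ and $c_{low}=1/2$, and put $\gamma=C\log(1/\epsilon)/\sqrt d$.

There is a distribution on two balls of radius $\epsilon$, with orthogonal centers, equal masses and opposite labels, with this property. With probability at least $1-1/n$, an i.i.d. sample of $n$ inputs satisfies the hypotheses of Proposition 1, and for wide networks:

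(i) Self-distillation has zero test error for $T_1\le t\le T_2$.

(ii) Its limit fits every true training label exactly, yet
$$\Pr_x\big[\tilde y(x)f_\infty(x)\le-\tfrac12\big]\ge1-\gamma .$$

(iii) There is a fixed set of mass at most $\gamma$ such that flipping the labels in that set is a corruption of level at most $\rho$. Under this corruption,
$$\Pr_x\big[\tilde y(x)f^{GD}_\infty(x)\ge\tfrac12\big]\ge1-\gamma .$$

Parts (i) and (ii) hold for every corruption of level at most $\rho$, including none. Take $q=1$, $T_2=O(\sqrt n)$, $\epsilon=n^{-3}$ and the corruption in (iii). The same data and initialization then give:

| Method | Training predictions | Test accuracy |
|---|---|---|
| Early stopping | true signs | $1$ |
| Gradient descent to convergence | noisy labels, exactly | $1-O(\log n/n)$ |
| Self-distillation to convergence | true labels, exactly | $O(\log n/n)$ |

Larger $q$ gives vanishing accuracy in dimension $n^a$ for arbitrarily small $a>0$. The defect lies in $F_{\tilde y}$ itself. By Proposition 1(c), gradient descent on labels cleaned by an oracle fails in the same way.

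High dimension is not needed to lose generalization.

**Theorem 2.** Assume (A) and (B). Fix $K\ge3$ and $\beta>1$, and let $d=4$. There are $K$ centers such that, for large $n$ and every $\epsilon\ge n^{-\beta}$ satisfying (R) with $c_{low}=1/2$, some distribution giving mass $1/K$ to each $B_l$ has the following property.

Set $\tilde y_1=1$ and $\tilde y_2=-1$. With probability at least $1-2/n$, an i.i.d. sample satisfies the hypotheses of Proposition 1, and for wide networks there is a set of mass $1-O(\log^2n/\sqrt n)$ on which $\operatorname{sgn}f_\infty$ does not depend on $\tilde y_3,\dots,\tilde y_K$. Averaged over these labels, the test error is at least $(1-\frac1n)(\frac12-\frac1K)$.

A small enough radius rules out such examples.

**Theorem 3.** Assume (B), and let $c_l\ne\pm c_{l'}$ for $l\ne l'$. There is a constant $C$, depending only on $\phi$ and the inner products of the centers, such that the following holds. If $\epsilon\le e^{-Cn}$ and $\lambda(X)>0$, then $|F_{\tilde y}-\tilde y_l|\le1/4$ on every $B_l$. In the setting of Proposition 1, $f_\infty$ then classifies every point of every ball correctly.

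Theorem 1 with $q=1$ gives accuracy below $1\%$ at radius $e^{-c'n}$, for a small constant $c'>0$. For erf and GELU, the radius at which the theorem of [1] extends to test points is therefore $e^{-\Theta(n)}$.

### 3.4 Tanh $\not\approx$ Erf

We now ask which activations are vulnerable. Define
$$Q(t)=\sum_{j\ge1}a_je^{-t^2/j},\qquad \mathcal J(\phi)=\int_1^\infty\frac{\log\big(Q(0)/Q(t)\big)}{t^2}\,dt .$$

**Theorem 4.** Let $\phi''$ be even or odd, and fix $d\ge4$.

(a) Suppose $\mathcal J(\phi)<\infty$. For any centers with $c_l\ne\pm c_{l'}$ for $l\ne l'$, there are $\epsilon_0,C>0$ such that every dataset of radius $\epsilon\le\epsilon_0$ with $\lambda(X)>0$, of any size, satisfies $|F_{\tilde y}-\tilde y_l|\le C\epsilon$ on every $B_l$.

(b) Suppose $\mathcal J(\phi)=\infty$. For every $\epsilon\in(0,1)$ there is a dataset with $\lambda(X)>0$ and two equal clusters with orthogonal centers, such that each $B_l$ contains a point where $\tilde y_lF_{\tilde y}<-1/2$.

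Tanh, sigmoid, softplus and SiLU fall under (a). Erf and GELU fall under (b).

For the first four activations, Proposition 1 and part (a) supply the generalization guarantee that [1] lacks: for fixed dimension and centers, the limit of self-distillation is within $O(\epsilon)$ of the true label on every ball. On the distribution of Theorem 2, replacing erf by tanh thus takes the test error from nearly one half to zero.

Part (b) is a statement about the interpolant, and its sample size need not satisfy (R). Under (A), Theorem 1 provides examples that do.

## 4 Conclusion and Discussion

Convergence in $\ell_2$ to the true labels does not remove the need for early stopping. For erf and GELU, the last stage of self-distillation can turn a perfect classifier into one that is almost always wrong. For tanh and its relatives, in fixed dimension, that stage is harmless. The convergence theorem of [1] stands, but the inference from training margin to generalization depends on the activation.

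Our lower bounds are worst-case results in the kernel regime. The distributions depend on $n$, as (R) requires. They have extremely small $\lambda(X)$, so the widths and training times in our proofs are enormous, and we make no claim about runs of practical length. We do not know whether the i.i.d. test error can approach one in fixed dimension.

## A Proof Details

Constants $c,C$ may change from line to line and may depend on the fixed parameters of each statement. They never depend on $n$, $k$ or $\epsilon$, and they depend on $d$ only in A.6. We write $g$ for a standard Gaussian variable inside expectations.

### A.1 Neural Network Properties

We have $\sum a_j=\mathbb E\phi'(g)^2\le\Gamma^2$ and $\sum(j-1)a_j=\mathbb E\phi''(g)^2\le\Gamma^2$. Hence $\kappa$ is $2\Gamma^2$-Lipschitz on $[-1,1]$, and
$$\|\kappa_x\|\le\Gamma,\qquad\|\kappa_x-\kappa_{x'}\|\le\sqrt2\,\Gamma\|x-x'\|. \tag{2}$$
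Every ball contains a training point, so
$$|F_{\tilde y}-\tilde y_l|\le3\Gamma\epsilon\,\|F_{\tilde y}\|\quad\text{on }B_l. \tag{3}$$
Infinitely many $a_j$ are positive, because a polynomial with bounded derivative is affine.

**Lemma 1.**

(a) Write $x(\theta,w)=(1,z)/\sqrt2$. If $a_j>0$, a polynomial in $z$ of degree at most $j$ with coefficient vector $\mathbf b$ agrees on these points with an element of $\mathcal H$ of norm at most $2^{j/2}a_j^{-1/2}\|\mathbf b\|_2$. In particular, $\lambda(X)>0$ for distinct points of this form.

(b) Under (A), there is $r_0>0$, depending only on $\phi$, such that for each $F\in\mathcal H$ the function $F(\theta,w)$ extends holomorphically to $|\operatorname{Im}\theta|<r_0$, $\|w\|<r_0$. It satisfies $|F|\le C\|F\|$ there.

(c) Under (A), let $w^0$ be real with $\|w^0\|<r_0$, and let it vanish on a set $E$ of coordinates. Write $\partial_I$ for the mixed derivative in the coordinates $I$ of $w$. For real $\theta$,
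$$\sum_{I\subseteq E,\ |I|=q}|\partial_IF(\theta,w^0)|^2\le C_q\|F\|^2 .$$

*Proof.* The elements of $\mathcal H$ are the functions $F(x)=\sum_j\sqrt{a_j}\langle U_j,x^{\otimes j}\rangle$. The squared norm $\|F\|^2$ is the least value of $\sum_j\|U_j\|_2^2$, and it is attained by symmetric tensors.

(a) Multiply each monomial by a power of the first coordinate of $\sqrt2x$, which equals one, to bring its degree to $j$. Distinct monomials become distinct coordinates of $2^{j/2}x^{\otimes j}$, which gives the bound. Polynomials can interpolate any values at distinct points, so $\lambda(X)>0$.

(b) For complex $x$, Cauchy–Schwarz bounds the series by $\|F\|\,\kappa(\|x\|^2)^{1/2}$. By (A), $\kappa$ converges slightly beyond $1$. Extend $x(\theta,w)$ by using $\sum w_i^2$ under the square root. On the stated domain,
$$\|x(\theta,w)\|^2\le\tfrac12\big(1+(1+r_0^2)\cosh2r_0+r_0^2\big),$$
and the right side tends to $1$ as $r_0\to0$.

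(c) On the hyperplane $w_i=0$, the vector $\partial x/\partial w_i$ is a coordinate vector divided by $\sqrt2$. Differentiating in one coordinate at a time shows that the numbers $2^{q/2}\partial_IF(\theta,w^0)$ are distinct entries of the tensor $D^qF(x(\theta,w^0))$. The Euclidean norm of that tensor is at most $\sum_j\sqrt{a_j}\,j^q\|U_j\|_2\le C_q\|F\|$. ∎

The next lemma is a standard propagation-of-smallness estimate.

**Lemma 2.** Let $\Omega\subset\mathbb C$ be an open disc or rectangle, and $J\subset\Omega$ a compact interval. Let $G$ be holomorphic on $\Omega$ with $|G|\le B$. Suppose $|G|\le b$ at $m$ points of $J$ whose pairwise distances are at least $\nu\in(0,1]$. Then
$$\sup_J|G|\le Be^{-cm}+b\,(C/\nu)^m,$$
where $c,C>0$ depend only on $\Omega$ and $J$.

*Proof.* The Lagrange interpolant $P$ at these points satisfies $|P|\le b(C/\nu)^m$ on $\Omega$. Map $\Omega$ conformally onto the unit disc, and divide $G-P$ by the Blaschke product of these $m$ zeros. By compactness, each Blaschke factor has modulus at most $e^{-c}$ on the image of $J$. The maximum principle gives $|G-P|\le(B+\sup_\Omega|P|)e^{-cm}$ on $J$. ∎

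Combining Lemmas 1(b) and 2, if $\|w\|<r_0$ and $F(\cdot,w)$ takes a value $u$ at $m$ distinct angles, then
$$\sup_{\theta\in\mathbb R}|F(\theta,w)-u|\le C\|F\|e^{-cm}. \tag{4}$$

### A.2 Proof of Proposition 1

Let $\mathcal PG=F_{G(X)}$. This is a bounded operator on $C(S^{d-1})$ that does not depend on $k$. On $\mathbb R^K$ use the norm $|z|=(\sum_ln_lz_l^2)^{1/2}$, which dominates $\|z\|_\infty$. Let $\bar y_l$ be the mean observed label of cluster $l$, so that $\tilde y_l\bar y_l\ge s$. Define
$$e_t=f_t(X)-\hat y_t,\qquad z_t=(f_t(c_l))_l,\qquad r_t=z_t-\alpha_t\bar y-(1-\alpha_t)h(z_t),$$
and let $\omega_t=\max_l\sup_{B_l}|f_t-f_t(c_l)|$.

#### A.2.1 Initialization and Linearization

Pair the neurons of opposite sign. By the central limit theorem for i.i.d. processes with square-integrable Lipschitz norm [24], $f_0$ converges in law in $C(S^{d-1})$ to a centered Gaussian process $G$. Its covariance is $\sum_j(a_j/j)(x\cdot x')^j$, which is dominated by $\kappa$ in the positive semidefinite order.

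The functional $F\mapsto(F-\mathcal PF)(x)$ is represented in $\mathcal H$ by the projection of $\kappa_x$ orthogonal to all the $\kappa_{x_i}$. By (2), the increments of both $G$ and $G-\mathcal PG$ therefore have variance at most $2\Gamma^2\|x-x'\|^2$. The Sudakov–Fernique inequality bounds their expected oscillations on $B_l$ by $3\Gamma\epsilon\sqrt d$. Moreover, $G-\mathcal PG$ vanishes on $X$.

Markov's inequality and Gaussian concentration now show that, for large $k$, with probability at least $1-\delta/2$,
$$\omega_0\le C\epsilon\sqrt d,\qquad\max_l\sup_{B_l}|f_0-\mathcal Pf_0|\le C\epsilon\sqrt d,\qquad|z_0|+\sqrt n\le\Gamma\sqrt{32n\log(8/\delta)}. \tag{5}$$

Put
$$C_1=\Gamma\sqrt{32\log(8/\delta)}+4,\qquad \nu=\eta\lambda(X)/2,\qquad R=C_1\sqrt n\,(T_2+1/\nu).$$
Choose $\zeta>0$ with $\zeta\sqrt n\le\min(\epsilon,\nu)$ and $\zeta R(1+\|\mathcal P\|)\le\epsilon$.

The gradient $\nabla_Wf$ has norm at most $\Gamma$ and is $(\Gamma/\sqrt k)$-Lipschitz in $W$. Thus $\|W_{t+1}-W_t\|_F\le\|e_t\|_2$. By the uniform law of large numbers, $\langle\nabla_Wf(W_0,x),\nabla_Wf(W_0,x')\rangle$ converges uniformly to $\kappa(x\cdot x')$. Integrating the gradient along one step shows that, for large $k$, with probability at least $1-\delta/2$,
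$$\sup_x\Big|f_{t+1}(x)-f_t(x)+\eta\sum_i\kappa(x\cdot x_i)e_{t,i}\Big|\le\zeta\|e_t\|_2\quad\text{whenever }\sum_{t'\le t}\|e_{t'}\|_2\le R. \tag{6}$$

Neither event depends on the labels. Each bound on $e_t$ below uses (6) only at earlier steps, and these bounds sum to at most $R$. By induction, (6) applies at every step.

#### A.2.2 The First Stage: Learning the Clusters

Let $t\le T_2$, and suppose that $\|e_{t'}\|_2\le C_1\sqrt n$ at all earlier steps. By (6), each step increases $\omega$ by at most $3C_1\epsilon$. Hence
$$\omega_t\le C\epsilon(\sqrt d+T_2)\le Cc_0/\sqrt n.$$

Suppose also that $\|e_t\|_2\le C_1\sqrt n$. Evaluate (6) at the centers and replace each $x_i$ by its center. This gives
$$z_{t+1}=z_t-Ar_t+\xi_t,\qquad A=\eta\,\Sigma(\mathbf C)\operatorname{diag}(n_l),\qquad\|\xi_t\|_\infty\le C(\omega_t+\epsilon).$$
The matrix $A$ is self-adjoint for $|\cdot|$, with spectrum in $[\mu,1/2]$. Choose $c_0$ so that $\sqrt n\,\omega_t\le s/32$ and $|\xi_t|\le\mu s/512$. By the definition of $r_t$,
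$$r_{t+1}=r_t-Ar_t+\xi_t+(\alpha_t-\alpha_{t+1})\big(\bar y-h(z_{t+1})\big)+(1-\alpha_t)\big(h(z_t)-h(z_{t+1})\big).$$
For $t<T_1$, the last term has norm at most $(\mu/16)(|r_t|/2+|\xi_t|)$. Therefore
$$|r_{t+1}|\le(1-\mu/2)|r_t|+\mu s/128. \tag{7}$$
At time zero, $|r_t|\le|z_0|+\sqrt n$. By (5) and the choice of $T_1$, we get $|r_{T_1}|\le s/32$. It follows that
$$\tilde y_lz_{T_1,l}\ge s-2(1-\alpha_{T_1})-s/32\ge3s/4.$$

Now let $T_1\le t<T_2$, and suppose $|r_t|\le s/32$ and $\tilde y_lz_{t,l}\ge3s/4$ for all $l$. Then $|z_{t+1}-z_t|\le s/32$, so $h(z_{t+1})=h(z_t)$ is the vector of true labels. Thus (7) still holds. It gives $|r_{t+1}|\le s/32$, and hence $\tilde y_lz_{t+1,l}\ge s-s/32$.

In both ranges, $\|e_t\|_2\le|r_t|+3\sqrt n\le C_1\sqrt n$, which closes the induction. Since $\omega_t\le s/32$, part (a) follows. The argument up to $T_1$ also covers $\alpha_t\equiv1$.

#### A.2.3 The Second Stage: Reaching the Interpolant

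At time $T_2$,
$$\|f_{T_2}(X)-\tilde y\|_2\le\sqrt n\,\omega_{T_2}+|r_{T_2}|+2\sqrt n\,\alpha_{T_2}<1/6.$$
So $h(f_{T_2}(X))=\tilde y$ and $\|e_{T_2}\|_2\le1/4$.

Let $t\ge T_2$, and suppose $h(f_t(X))=\tilde y$ and $\|e_t\|_2\le1/3$. The spectrum of $\eta\Sigma(X)$ lies in $[2\nu,1/2]$, so (6) gives $\|f_{t+1}(X)-\hat y_t\|_2\le(1-\nu)\|e_t\|_2$. Since $\|\hat y_t-\tilde y\|_2\le1/12$, we obtain $h(f_{t+1}(X))=\tilde y$ and
$$\|e_{t+1}\|_2\le(1-\nu)\|e_t\|_2+2\sqrt n(\alpha_t-\alpha_{t+1}).$$
The last terms sum to at most $1/12$. Hence $\|e_t\|_2\le1/3$ for all $t\ge T_2$, and $\sum_{t\ge T_2}\|e_t\|_2\le1/(3\nu)$. The weights therefore converge, and $f_\infty(X)=\tilde y$.

Summing (6) shows that $f_\infty-f_0$ is a linear combination of the $\kappa_{x_i}$ plus a function $\chi$ with $\|\chi\|_\infty\le\zeta R$. Since $\mathcal P$ fixes such combinations,
$$f_\infty-F_{\tilde y}=(f_0-\mathcal Pf_0)+(\chi-\mathcal P\chi).$$
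Together with (5), and after decreasing $c_0$ if necessary, this proves (b).

For plain gradient descent, $\|e_{t+1}\|_2\le(1-\nu)\|e_t\|_2$ holds from the start, and the same argument proves (c). ∎

### A.3 Proof of Theorem 1

#### A.3.1 The Distribution

Let $D=\lceil n^{2/(2q-1)}\rceil$ and $\sigma=\epsilon/\sqrt{q+2}$. Note that (R) implies $\epsilon\le1/n$. Split
$$w=(w_0,w^{(1)},\dots,w^{(q)})\in\mathbb R\times(\mathbb R^D)^q.$$
Let $\mathbf e_1,\dots,\mathbf e_D$ be the standard basis of $\mathbb R^D$, and let $\mathbf e_0=0$. For $b=\pm1$ and $I=(i_1,\dots,i_q)\in\{0,\dots,D\}^q$, put
$$w(b,I)=\sigma\,(b,\ b\,\mathbf e_{i_1},\ \mathbf e_{i_2},\dots,\mathbf e_{i_q}).$$
Call $I$ *full* if it has no zero entry, and *partial* otherwise. There are $D^q$ full indices and $N\le CD^{q-1}$ partial ones.

Set $m=\lceil C_2\log(1/\epsilon)\rceil$ for a large constant $C_2$, and set $p=4Nm/n$. Then $p\le C\log(1/\epsilon)/\sqrt d$. Choosing the constant $c$ of the theorem small ensures $p\le\rho/8$.

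To draw a point, first choose its true label $\tilde y=\pm1$ uniformly. Choose $\theta$ uniformly within $\sigma$ of $0$ if $\tilde y=1$, and within $\sigma$ of $\pi$ otherwise. Then output:

- with probability $p$, the *anchor* $x(\theta,w(\tilde y,I))$, with $I$ a uniform partial index;
- otherwise, the *regular point* $x(\theta,w(-\tilde y,I))$, with $I$ a uniform full index.

On the circle $w=w(b,I)$, the sampled points thus have true label $b$ if $I$ is partial, and $-b$ if $I$ is full. By (1), the two classes lie within $\epsilon$ of $x(0,0)$ and $x(\pi,0)$. These centers are orthogonal, so $\lambda(\mathbf C)=\kappa(1)$. By Lemma 1(a), $\lambda(X)>0$ almost surely.

Each of the $2N$ partial circles receives $2m$ anchors in expectation. Chernoff bounds show that the following all hold, except with probability $2Ne^{-m/4}+e^{-m}+2e^{-n/8}\le1/n$:

- every partial circle contains at least $m$ anchors;
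- there are at most $2pn\le\rho n/4$ anchors in total;
- each cluster contains at least $n/4$ points.

Fix such a sample. Proposition 1 applies and gives (i).

#### A.3.2 The Anchors Decide the Prediction

**Lemma 3.** Let $F\in\mathcal H$ equal the true label at every sampled anchor, and let $\|F\|\le C_3\sqrt n\,\sigma^{-q}$. If $C_2$ and $n$ are large enough, then for every $b$ and real $\theta$, all but $Cn$ full indices $I$ satisfy
$$|F(\theta,w(b,I))-b|\le1/4 .$$

*Proof.* By (4), every partial index $I'$ satisfies
$$\sup_\theta|F(\theta,w(b,I'))-b|\le C\sqrt n\,\sigma^{-q}e^{-cm}\le\epsilon. \tag{8}$$
Let $I$ be full. For $S\subseteq\{1,\dots,q\}$, let $I_S$ be obtained from $I$ by setting the entries outside $S$ to zero. Consider the mixed difference
$$\Delta_I=\sum_S(-1)^{q-|S|}F(\theta,w(b,I_S)).$$
Every $I_S$ other than $I$ is partial, and the signs of those terms sum to $-1$. So (8) gives
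$$\Delta_I=F(\theta,w(b,I))-b+O(\epsilon).$$

On the other hand, $\Delta_I$ equals $b\sigma^q$ times the average of $\partial_IF$ over a $q$-dimensional cube of side $\sigma$ with a corner at $w(b,0)$. Here $\partial_I$ differentiates once in each of $w^{(1)}_{i_1},\dots,w^{(q)}_{i_q}$. By Lemma 1(b) and Cauchy's estimates, the partial derivatives of order $q+1$ are at most $C\|F\|$ on this cube. Since $\sigma^{q+1}\|F\|\le C\epsilon\sqrt n$, we obtain
$$F(\theta,w(b,I))-b=b\,\sigma^q\partial_IF(\theta,w(b,0))+O(\epsilon\sqrt n).$$
The error term is below $1/8$ for large $n$. By Lemma 1(c),
$$\sum_{I\text{ full}}\big|\sigma^q\partial_IF(\theta,w(b,0))\big|^2\le C\sigma^{2q}\|F\|^2\le Cn .$$
At most $64Cn$ of the numbers $|\sigma^q\partial_IF|$ can therefore exceed $1/8$. ∎

We now prove (ii). Let $\mathcal S$ be the set of full indices occurring in the sample, and define
$$G(w)=\frac{w_0}\sigma-\frac2{\sigma^q}\sum_{I\in\mathcal S}w^{(1)}_{i_1}\cdots w^{(q)}_{i_q}.$$
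At $w(b,I)$, this polynomial equals $b$ if $I$ is partial and $-b$ if $I\in\mathcal S$. It therefore fits all the true labels. Since $|\mathcal S|\le n$, Lemma 1(a) gives $\|F_{\tilde y}\|\le C_3\sqrt n\,\sigma^{-q}$, with $C_3$ depending only on $\phi$ and $q$.

Lemma 3 now applies to $F_{\tilde y}$. A regular point on the circle $w(b,I)$ has true label $-b$. Hence $\tilde y(x)F_{\tilde y}(x)\le-3/4$ outside a set of mass at most $p+Cn/D^q\le\gamma$. Proposition 1(b) gives (ii).

For (iii), flip the labels of the anchors. This affects at most $\rho n/4\le\rho n_l$ points of each cluster. All observed labels now equal $-w_0/\sigma$, so $\|F_y\|\le C/\sigma$. The function $-F_y$ equals the true label at every anchor, and Lemma 3 applies to it. Hence $\tilde y(x)F_y(x)\ge3/4$ outside a set of mass at most $\gamma$. Proposition 1(c) gives (iii). ∎

### A.4 Proof of Theorem 2

Here $w$ is a scalar. Let $\theta_l=\pi l/(K+1)$, $c_l=x(\theta_l,0)$ and $\sigma=\epsilon/2$. Put
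$$\tau=\exp(-C_4\sqrt n\log^2n),\qquad m=\lceil C_5\sqrt n\log^2n\rceil,\qquad p=2Km/n,$$
where $C_4$ and then $C_5$ are chosen large.

Draw $l$ uniformly, and draw $(\theta-\theta_l,w)$ uniformly from $[-\sigma,\sigma]^2$. If $l\in\{1,2\}$, then with probability $p$ replace $w$ by $\tilde y_l\tau$ and call the point an anchor. All other points are regular.

With probability at least $1-1/n$, both circles $w=\pm\tau$ contain at least $m$ anchors and every cluster has at least $n/(2K)$ points. Lemma 1(a) gives $\lambda(\mathbf C)>0$, and $\lambda(X)>0$ almost surely.

**Step 1: the cost of fitting the regular points.** Let $P(u)=P_*\prod_i(u-u_i)$ be a polynomial of degree at most $L$. Its coefficients are at most $|P_*|\prod_i(1+|u_i|)$ in modulus. Let $\nu\le1$. If $|u|\le1$ and $|u-u_i|\ge\nu$, then $1+|u_i|\le3|u-u_i|/\nu$. So $|P(u)|$ is at least $(\nu/3)^L$ times the largest coefficient, outside a subset of $[-1,1]$ of length $2L\nu$.

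Applying this in each variable gives a bivariate bound. If $P$ has degree at most $L$ in each of two variables and its largest coefficient has modulus one, then $|P|\ge(\nu/3)^{2L}$ on $[-1,1]^2$ outside a set of area $8L\nu$.

Take $L=\lceil\sqrt n\rceil$ and use the variables $(\sqrt{1-w^2}\cos\theta,\,w)$. For a regular point, their joint density is at most $C\epsilon^{-2}$. Since $(L+1)^2>n$, for each $i$ there is such a normalized polynomial $P_i$ that vanishes at all the other sample points and depends only on them.

Take $\nu=n^{-C}$. A union bound shows that, with probability at least $1-1/n$, we have $|P_i(x_i)|\ge n^{-CL}$ for every regular $i$. By Lemma 1(a) and (B), each $P_i$ is represented in $\mathcal H$ with norm at most $C^L$. Combining the functions $P_i/P_i(x_i)$ gives
$$\|F_u\|\le M:=\exp(C\sqrt n\log n)\quad\text{if }\|u\|_\infty\le1\text{ and }u\text{ vanishes on the anchors.} \tag{9}$$
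The constant in $M$ does not depend on $C_4$ or $C_5$.

Write $F_{\tilde y}=F^a+F^r$, where $F^a$ interpolates the true labels on the anchors and zero on the regular points. Then $F^a$ does not depend on $\tilde y_3,\dots,\tilde y_K$, and $|F^r|\le\Gamma M$ by (9) and (2). The function $w$ agrees with $\tau F^a$ on the anchors. Correcting it on the regular points by (9) shows that $G=\tau F^a$ has norm at most $2M$.

**Step 2: $F^a$ dominates.** By (4), for large $C_5$,
$$|G(\theta,\pm\tau)\mp\tau|\le CMe^{-cm}\le\tau/2\quad\text{for every }\theta .$$
Fix $\theta$. By the mean value theorem, $\partial_wG\ge1/2$ somewhere in $[-\tau,\tau]$. On $J=[-r_0/2,r_0/2]$ we have $|\partial_w^2G|\le CM$. Hence $\sup_J|G(\theta,\cdot)|\ge c/M$.

Suppose that $|F^a(\theta,w)|\le\Gamma M+1$ on a subset of $[-\sigma,\sigma]$ of length at least $2\sigma/n$. For any $m'$, that subset contains $m'$ points at pairwise distances at least $\sigma/(nm')$. Lemma 2 gives
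$$\frac cM\le CMe^{-cm'}+\tau(\Gamma M+1)\Big(\frac{Cnm'}\sigma\Big)^{m'} .$$
Choose $m'=\lceil C\log M\rceil$ so that the first term on the right is at most half of the left side. Since $\epsilon\ge n^{-\beta}$, we get $\tau\ge\exp(-C\sqrt n\log^2n)$, with $C$ independent of $C_4$ and $C_5$. This is a contradiction for large $C_4$.

Thus $|F^a|>|F^r|+1$ on all but a fraction $1/n$ of the regular part of each cluster, for every choice of the labels. By Proposition 1(b), $\operatorname{sgn}f_\infty=\operatorname{sgn}F^a$ there. Each such point in a cluster $l\ge3$ is misclassified for exactly half of the labelings. ∎

### A.5 Proof of Theorem 3

Choose a unit vector $u$ in the span of the centers such that the numbers $t_l=u\cdot c_l$ have distinct nonzero squares. Take disjoint closed discs of radius $2r$ about the points $t_l^2$, none containing zero. On the $l$th disc define
$$\psi(z)=\tilde y_l\,(\operatorname{sgn}t_l)^{j_0}z^{-j_0/2}.$$

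For small $\epsilon$, each $x_i\in B_l$ has $\operatorname{sgn}(u\cdot x_i)=\operatorname{sgn}t_l$, and $z_i=(u\cdot x_i)^2$ lies within $r$ of $t_l^2$. Let $\varpi(z)=\prod_i(z-z_i)$. Integrating over the boundaries of the discs, Hermite's formula
$$P(z)=\frac1{2\pi\mathrm i}\oint\frac{\varpi(\xi)-\varpi(z)}{\xi-z}\,\frac{\psi(\xi)}{\varpi(\xi)}\,d\xi$$
defines a polynomial of degree less than $n$ with $P(z_i)=\psi(z_i)$. On the contours, $|\varpi|\ge r^n$, so the coefficients of $P$ are at most $C^n$.

The function $(u\cdot x)^{j_0}P((u\cdot x)^2)$ fits the true labels. Since $\|(u\cdot x)^j\|\le a_j^{-1/2}$, condition (B) gives $\|F_{\tilde y}\|\le C^n$. The theorem follows from (3) and Proposition 1(b). ∎

### A.6 Proof of Theorem 4

Put $V(t)=\log(Q(0)/Q(t))$. This function is nonnegative and nondecreasing on $[0,\infty)$.

#### A.6.1 The Convergent Case

By (3), it suffices to find one element of $\mathcal H$ that equals $\tilde y_l$ on a neighborhood of each $c_l$.

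By the symmetry of $\phi''$, all $j\ge2$ with $a_j>0$ have the same parity. We consider only spherical harmonics whose degree $\ell$ has this parity. By the Funk–Hecke formula (see [25]), the eigenvalue of $\kappa$ on them, for the uniform probability measure, is
$$\beta_\ell=\sum_{j\ge\ell,\ j-\ell\text{ even}}a_j\,2^{-j}\binom ji\frac{i!}{\frac d2(\frac d2+1)\cdots(\frac d2+i-1)},\qquad i=\frac{j+\ell}2 .$$
All these eigenvalues are positive. The last fraction is at least $cj^{1-d/2}$. The entropy bound for binomial coefficients gives $2^{-j}\binom ji\ge(j+1)^{-1}e^{-\ell^2/j}$. For $\ell\ge2$, Hölder's inequality and $\sum ja_j\le2\Gamma^2$ then yield
$$\beta_\ell\ge c\sum_{j\ge\ell}a_jj^{-d/2}e^{-\ell^2/j}\ge c\Big(\sum_{j\ge\ell}a_je^{-\ell^2/j}\Big)^{1+d/2}\ge c\big(Q(\ell)-Q(0)e^{-\ell}\big)_+^{1+d/2}.$$
Since $V(t)/t\le\int_t^\infty V(u)u^{-2}du\to0$, we have $Q(0)e^{-\ell}\le Q(\ell)/2$ for large $\ell$. Hence
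$$\beta_\ell\ge ce^{-dV(\ell)}\quad\text{for all }\ell\text{ of this parity.} \tag{10}$$

Choose $r>0$ so that the geodesic caps of radius $3r$ about the points $\pm c_l$ are disjoint. Let $b$ be a smooth function of the above parity that equals $\tilde y_l$ on the cap of radius $2r$ about $c_l$.

We smooth $b$ by Ingham's construction. Let $N_i=\lceil dV(2^{i+1})\rceil$. Because $\mathcal J(\phi)<\infty$, there is $i_0$ with $\sum_{i\ge i_0}e\,2^{-i}N_i\le r$. Let $Z$ be a sum of independent variables, of which $N_i$ are uniform on $[-e2^{-i},e2^{-i}]$ for each $i\ge i_0$. Then $|Z|\le r$, and
$$\psi(t):=\mathbb E\cos(tZ)=\prod_{i\ge i_0}\Big(\frac{\sin(e2^{-i}t)}{e2^{-i}t}\Big)^{N_i}.$$
For $t\in[2^i,2^{i+1}]$, the $i$th factor is at most $e^{-N_i}$ in modulus. So $|\psi(t)|\le Ce^{-dV(t)}$ for all $t\ge0$.

Let $\Delta$ be the spherical Laplacian, and put
$$G=\psi(\sqrt{-\Delta})\,b=\mathbb E\cos(Z\sqrt{-\Delta})\,b.$$
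Solutions of the wave equation propagate at unit speed [23], and constants are stationary solutions. Hence $G=\tilde y_l$ on the cap of radius $r$ about $c_l$.

On harmonics of degree $\ell$, the operator $\sqrt{-\Delta}$ has eigenvalue $\sqrt{\ell(\ell+d-2)}\ge\ell$. Writing $G_\ell$ for the component of degree $\ell$, (10) gives
$$\|G\|^2=\sum_\ell\|G_\ell\|_{L^2}^2/\beta_\ell\le C\|b\|_{L^2}^2<\infty.$$
This proves (a).

#### A.6.2 The Divergent Case

We use the following classical result.

**Levinson's theorem** [21]. Let $\mathfrak m$ be a finite complex measure on $\mathbb R$ such that
$$\int_1^\infty t^{-2}\log\frac1{|\mathfrak m|([t,\infty))}\,dt=\infty.$$
If the Fourier transform of $\mathfrak m$ vanishes on an interval, then $\mathfrak m=0$.

Use one coordinate of $w$ and set the others to zero. Let $\sigma=\epsilon/2$, and let $\vartheta_1,\vartheta_2,\dots$ be distinct and dense in $[-\sigma,\sigma]$. For even $n$, take the positive points $x(\vartheta_i,\sigma)$ and the negative points $x(\pi+\vartheta_i,-\sigma)$, for $i\le n/2$.

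By Lemma 1(a), a single element of $\mathcal H$, representing $w/\sigma$, fits all of these datasets. Their interpolants are its projections onto increasing subspaces. They therefore converge in $\mathcal H$, and uniformly, to some $F$. By continuity, $F(\theta,\sigma)=1$ for $|\theta|\le\sigma$.

On the circle $w=\sigma$, the kernel is $\kappa(1-p+p\cos(\theta-\theta'))$ with $p=(1-\sigma^2)/2$. Its Fourier coefficients are
$$\hat\kappa_\ell=\sum_ja_j\Pr(Z_j=\ell),$$
where $Z_j$ is a sum of $j$ independent symmetric steps in $\{-1,0,1\}$, each nonzero with probability $p$. Hoeffding's inequality gives $\sum_{\ell\ge t}\hat\kappa_\ell\le Q(t/\sqrt2)$.

Restriction to the circle does not increase the kernel norm. So the Fourier coefficients of $F(\cdot,\sigma)$ satisfy $\sum_\ell|\hat F_\ell|^2/\hat\kappa_\ell\le\|F\|^2$. By Cauchy–Schwarz they are absolutely summable, and
$$\sum_{\ell\ge t}|\hat F_\ell|\le\|F\|\,Q(t/\sqrt2)^{1/2}.$$

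Apply Levinson's theorem to the measure on $\mathbb Z$ formed by the Fourier coefficients of $F(\cdot,\sigma)-1$. It gives $F(\cdot,\sigma)\equiv1$. In the same way, $F(\cdot,-\sigma)\equiv-1$.

The point $x(\pi,\sigma)$ lies in the negative ball, and $x(0,-\sigma)$ lies in the positive ball. Taking $n$ large proves (b). The list of activations follows from the next lemma. ∎

### A.7 The Standard Activations

**Lemma 4.** Erf and GELU satisfy (A) and (B), and have $\mathcal J=\infty$. Tanh, sigmoid, softplus and SiLU have $\mathcal J<\infty$. For all six, $\phi''$ is even or odd.

*Proof.* The symmetry of $\phi''$ is immediate from the definitions. Gaussian integration by parts gives $a_j=(\mathbb E\phi^{(j)}(g))^2/(j-1)!$. For $i\ge0$, the nonzero coefficients are
$$\text{erf:}\quad a_{2i+1}=\frac4{3\pi}\binom{2i}i9^{-i};\qquad\text{GELU:}\quad a_1=\frac14,\quad a_{2i+2}=\frac{(2i+3)^2}{16\pi(2i+1)}\binom{2i}i16^{-i}.$$
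Both (A) and (B) follow. Under (A), the inequality $cj/2+t^2/j\ge\sqrt{2c}\,t$ gives $Q(t)\le Ce^{-\sqrt{2c}\,t}$. Hence $\mathcal J=\infty$.

For the other four activations, put $M_m=\sum_ja_jj^m$. We use the identity
$$\mathbb E\phi^{(m+1)}(g)^2=\sum_ja_j(j-1)(j-2)\cdots(j-m).$$
In each case $\phi'$ is bounded and holomorphic on $|\operatorname{Im}z|<1$, so $|\phi^{(m+1)}|\le C\,m!$ on $\mathbb R$. Splitting the sum for $M_m$ at $j=2m$ gives $M_m\le(Cm)^{2m}$.

For a lower bound, use the expansion
$$\tanh x=\sum_{i\ge0}\frac{2x}{x^2+(i+\frac12)^2\pi^2}.$$
It gives $|\tanh^{(m)}(0)|\ge m!\,(2/\pi)^{m+1}$ for odd $m$. Now sigmoid equals $\frac12+\frac12\tanh(x/2)$, softplus is its antiderivative, and SiLU is its product with $x$. So each of the four satisfies $|\phi^{(m)}(0)|\ge(cm)^m$ for all large $m$ of one parity.

The Sobolev inequality on $[-1,1]$ gives
$$|\phi^{(m)}(0)|^2\le C\,\mathbb E\big[\phi^{(m)}(g)^2+\phi^{(m+1)}(g)^2\big]\le CM_m .$$
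Since $M_m$ is nondecreasing, there is $c_*>0$ with $M_m\ge(c_*m)^{2m}$ for all large $m$.

For large $m$, the terms with $j\le(c_*m)^2/2$ contribute at most $M_m/2$ to $M_m$. By Cauchy–Schwarz,
$$\sum_{j>(c_*m)^2/2}a_j\ge\frac{M_m^2}{4M_{2m}}\ge e^{-Cm}.$$
Thus $Q(t)\ge\exp\big(-Cm-2t^2/(c_*m)^2\big)$. Choosing $m=\lceil t^{2/3}\rceil$ gives $V(t)=O(t^{2/3})$, and hence $\mathcal J<\infty$. ∎
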